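# Reaching Half the Graph Is Enough: Sharp Identifiability of Linear Stochastic Dynamics from Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which single-node interventions determine an Ornstein–Uhlenbeck (OU) process from its stationary means and covariances. Salehkaleybar (2026) proved generic identifiability from one intervention per strongly connected component (SCC). That theorem assumes a unique root SCC, unproved spectral conditions, and competing models supported on the true graph. We remove the last two assumptions and determine when one intervention in total suffices. In a graph with a unique root SCC and $n\ge6$ nodes, intervening on a node that has a parent generically identifies all parameters up to scale if and only if that node reaches at least $(n-1)/2$ nodes. We also allow several roots: in a weakly connected graph without parentless nodes, one intervention per root SCC suffices. Finally, we prove that the spectral conditions are generic, which was left open.

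## 1 Introduction

Perturbation experiments in biology often destroy the cells they measure. The data are then samples from stationary distributions, with no trajectories. Linear stochastic differential equations are a basic model for such data (Varando & Hansen, 2020; Rohbeck et al., 2024). A single stationary Gaussian law does not determine an unrestricted drift, so the question is where to intervene.

Salehkaleybar (2026, Theorem 3.6) showed that one intervention in every SCC suffices under three further hypotheses. The graph must have a unique root SCC. Each nontrivial SCC must admit parameters satisfying certain spectral and rank conditions. Competing models must be supported on the true graph. On an acyclic graph, this design intervenes on every node.

We work in the same model and allow competitors with arbitrary graphs. Our contributions are the following.

- **A sharp threshold for one intervention.** One intervention suffices exactly when it reaches about half of the nodes (Theorem 3.1). The target need not lie in the root SCC. The dynamics of the other half are recovered even though their joint distribution never changes.
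- **Several roots.** We give a graphical sufficient condition that allows any number of root SCCs (Theorem 3.4). It implies the earlier theorem without the spectral conditions or the restriction on competitors (Corollary 3.5). We also give a necessary condition for arbitrary designs (Theorem 3.3).
- **Genericity of the spectral conditions.** These conditions hold generically on every strongly connected graph (Proposition B.1).

## 2 Problem Formulation

**Ornstein–Uhlenbeck process.** Consider
$$dx=(-\Lambda x+b)\,dt+\sigma\,dW_t,\qquad x\in\mathbb R^n,$$
with $D=\sigma\sigma^\top=\operatorname{diag}(d_1,\dots,d_n)$.

**Intervention.** For a matrix $X$, let $X^{(i)}$ be $X$ with the off-diagonal entries of row $i$ set to zero, and put $X^{(0)}=X$. Intervening on $i$ replaces $\Lambda$ by $\Lambda^{(i)}$. Given a set $\mathcal I$ of *targets*, we observe for each $\nu\in\{0\}\cup\mathcal I$ the solutions of
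$$\Lambda^{(\nu)}\mu^{(\nu)}=b,\qquad \Lambda^{(\nu)}\Sigma^{(\nu)}+\Sigma^{(\nu)}\Lambda^{(\nu)\top}=D. \tag{1}$$
We omit the superscript when $\nu=0$. A parameter $\theta=(\Lambda,b,D)$ is *admissible* if $D\succ0$ and every $\Lambda^{(\nu)}$ is positive stable.

**Graph definitions.** Let $G$ be a directed graph on $n$ nodes. The set $\Theta_G$ consists of the admissible parameters with $\Lambda_{kj}=0$ whenever $j\ne k$ and $j\to k$ is not an edge. We call $-\Lambda_{kj}$ the *weight* of $j\to k$ and $\Lambda_{kk}$ the *rate* of $k$.

Every node is its own ancestor and descendant, and $\operatorname{Desc}(i)$ is the set of descendants of $i$. A *source* is a node without parents, and a *sink* is a node without children. A *root SCC* receives no edge from another SCC.

**Identifiability.** A parameter $\theta$ is *identifiable* if every admissible parameter with the same moments, **on any graph**, equals $c\theta$ for some $c>0$. The pair $(G,\mathcal I)$ is *generically identifiable* if this holds outside a proper algebraic subset of $\Theta_G$.

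## 3 Identifiability Results

We first treat one intervention and then general designs. Proofs not given here are in Appendix A.

### 3.1 Single Intervention

**Theorem 3.1.** *Let $\mathcal I=\{i\}$, where $i$ has a parent. Suppose every node has a common ancestor with $i$, as is the case when $G$ has a unique root SCC. Put $r=|\operatorname{Desc}(i)|$.*

1. *If $2r\le n-2$, no parameter in $\Theta_G$ is identifiable.*
2. *If $2r\ge n$, or if $2r=n-1$ and $n\ge7$, then $(G,\mathcal I)$ is generically identifiable.*
3. *If $r=n$, the two covariances alone generically determine $(\Lambda,D)$ up to scale.*

*Thus, for $n\notin\{3,5\}$, generic identifiability holds if and only if $2r\ge n-1$.*

The threshold comes from cross-covariances. Each of the $r-1$ proper descendants of $i$ changes its covariance with the $n-r$ unaffected nodes, and so exposes one direction in their state space. The means expose one more. If two directions stay hidden, a rotation in their plane is undetectable. The main work is to show that there is no other obstruction.

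**Remark 3.2.** On the path $1\to2\to\dots\to n$ with $n\ge6$, a target $i\ge2$ suffices exactly when $i\le(n+3)/2$. One intervention per SCC would use $n$ targets. The exclusion of $n=3,5$ is necessary: on those two paths, the target with $2r=n-1$ fails (Appendix A.4).

### 3.2 General Case

The following obstruction applies to all graphs and designs.

**Theorem 3.3.** *Let $U$ be a set of nodes that contains the parents of its members and contains no target. Let $\mathcal I_U$ be the set of targets with an ancestor in $U$. If*
$$|U|\ge3+\sum_{i\in\mathcal I_U}\big(|\operatorname{Desc}(i)|-1\big),$$
*then no parameter in $\Theta_G$ is identifiable.*

Our sufficient condition does not require a unique root.

**Theorem 3.4.** *Let $G$ be weakly connected, and suppose that:*

1. *every source is a target;*
2. *every other node is a descendant of a target that has a parent;*
3. *for each edge $s\to k$ leaving a source, either $k$ is a target whose only parent is $s$, or $k$ is an ancestor of a target that has a child.*

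*Then $(G,\mathcal I)$ is generically identifiable. This remains true after adding edges or targets.*

**Corollary 3.5.** *Generic identifiability holds in each of the following cases.*

- (a) *$G$ is weakly connected and has no source, and $\mathcal I$ meets every root SCC.*
- (b) *The unique root SCC is a single node $s$, and $\mathcal I$ contains $s$ and meets every root SCC of $G-s$.*
- (c) *$G$ is weakly connected and has no edge from a source to a sink, and $\mathcal I$ meets every SCC.*

*In particular, one intervention per SCC suffices on every graph with a unique root SCC, with no further assumption.*

*Proof.* Case (a) is immediate. For (b), delete the edges from $s$ that do not enter a root SCC of $G-s$. The remaining graph satisfies Theorem 3.4. For (c), if $s\to k$ leaves a source, then $k$ has a child, and so does the target in the SCC of $k$. The last statement follows from (a) or (b), according to the size of the root SCC. ∎

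**Remark 3.6.** The count in (a) is optimal in the worst case. Take $m$ disjoint directed triangles, each with an edge to a common sink. By Theorem 3.3, every triangle must contain a target. The edge condition in (c) cannot simply be dropped, since three sources feeding one sink are not identifiable (Salehkaleybar, 2026, Appendix A).

## 4 Learning Algorithm

Whenever $\theta$ is identifiable, (1) is a linear system in the $n^2+2n$ unknowns $(\Lambda,b,D)$ with a one-dimensional kernel. The global null-space method described by Salehkaleybar (2026) therefore applies, with no need to learn the SCCs first.

With samples, insert the empirical moments and take the right singular vector of the smallest singular value. Choose its sign so that $\operatorname{tr}\Lambda>0$. This estimator is consistent for $\theta/\|\theta\|$, because the eigenspace of a simple eigenvalue varies continuously. We make no claim about its conditioning.

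## 5 Related Work

**Observational data.** Varando & Hansen (2020) introduced graphical continuous Lyapunov models. With known graph and diagonal noise, the drift is globally identifiable exactly when there are no two-cycles (Dettling et al., 2023). Garcez Vicente & Salehkaleybar (2026) give generic results for some graphs with two-cycles, and Schwank & Drton (2026) treat nonlinear drifts on known graphs. Recke & Hansen (2026) obtain generic identifiability on connected graphs from higher cumulants, which requires non-Gaussian noise.

**Interventional data.** Lorch et al. (2024) and Rohbeck et al. (2024) fit stationary diffusions to perturbation data. Zweig et al. (2025) study mean-shift interventions under a low-rank assumption. The closest work is Salehkaleybar (2026). We take from it the model, the reduction to a linear system, and the matrix $\Xi$ used below.

**Techniques.** Certifying generic rank by one witness is standard in this literature. Separation of time scales is classical (Kokotović et al., 1986), and Salehkaleybar (2026) uses fast relay nodes to study directed cycles. We use slow nodes, together with limits at poles of the Lyapunov solution outside the stable region. Theorem 3.3 rests on the familiar skew-symmetric ambiguity of the Lyapunov equation (Dettling et al., 2023). Zweig et al. (2025) also derive a lower bound from an unobserved plane.

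## 6 Conclusions and Future Work

On graphs with a unique root SCC and at least six nodes, the success of one nontrivial intervention depends only on how many nodes it reaches. For several targets we have a necessary condition and a sufficient condition, which do not match in general. An exact criterion for all designs remains open, as do finite-sample bounds. Our negative results concern unknown graphs, and prior knowledge of the graph may allow smaller designs.

## A Proofs

### A.1 The Linear System

Put $J_0=I$ and $J_i=I-e_ie_i^\top$. For any family of vectors $\mu^{(\nu)}$ and symmetric matrices $\Sigma^{(\nu)}$, define
$$\begin{aligned}
\mathcal C&=\{X: X^{(\nu)}\Sigma^{(\nu)}+\Sigma^{(\nu)}X^{(\nu)\top}\text{ is the same diagonal matrix }\Delta\text{ for all }\nu\},\\
\mathcal K&=\{X\in\mathcal C: X^{(\nu)}\mu^{(\nu)}\text{ is the same for all }\nu\},\\
\mathcal N&=\{y:\Sigma^{(i)}y=J_i\Sigma y\text{ for all }i\in\mathcal I\}.
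\end{aligned}$$
The drift of any competitor lies in $\mathcal K$ and determines its other parameters. Conversely, if $X\in\mathcal K$, then $(\Lambda+tX,\,b+tX\mu,\,D+t\Delta)$ is an admissible competitor for small $t$. Hence **$\theta$ is identifiable if and only if $\dim\mathcal K=1$.**

When there is one target $i$, we write $\Lambda',\Sigma',J$ for $\Lambda^{(i)},\Sigma^{(i)},J_i$, and set
$$\Gamma=\Sigma-\Sigma',\qquad \Xi=\Gamma_{-i,-i}-\Sigma'_{-i,i}\Gamma_{i,-i}/\Sigma'_{ii}.$$
Then $y\in\mathcal N$ means $(\Sigma'y)_i=0$ and $J\Gamma y=0$. Eliminating $y_i$ shows that $\mathcal N=0$ exactly when $\Xi$ is invertible.

We often use the fact that $vw^\top+wv^\top=0$ and $w\ne0$ imply $v=0$.

### A.2 Genericity

Call a real parameter *regular* if no $\Lambda^{(\nu)}$ has eigenvalues $\lambda,\lambda'$, possibly equal, with $\lambda+\lambda'=0$. Stability and positivity of $D$ are not required. On regular parameters, (1) has a unique solution, which is rational in the parameter.

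**Lemma A.1.** *Let the matrix $L(\theta)$ depend rationally on $\theta$ in an affine space, and let $L_*$ be a limit of its values. Then $\dim\ker L(\theta)\le\dim\ker L_*$ for generic $\theta$.*

*Proof.* Take a largest nonzero minor of $L_*$. It is nonzero at some value of $L$, so it is a nonzero rational function. ∎

We may therefore bound generic kernel dimensions using any limit, or iterated limit, of moments of regular parameters. We may also delete edges. Finitely many generic properties hold simultaneously somewhere in every nonempty open set.

Call a parameter *positive* if all edges have positive weight, $D\succ0$, and each rate exceeds the sum of the incoming weights. These parameters form a nonempty open subset of $\Theta_G$. For such a parameter and $x\ge0$, the Neumann series writes $[(\Lambda+x)^{-1}]_{kj}$ as a sum of positive terms over the walks from $j$ to $k$. Intervening on $i$ deletes exactly the walks that use an edge into $i$. We apply this to
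$$\Phi:=\Lambda^{-1}\Sigma+\Sigma\Lambda^{-\top}=\Lambda^{-1}D\Lambda^{-\top} \tag{2}$$
and to its interventional versions $\Phi^{(\nu)}$.

For a subgraph, the targets are always those it contains.

### A.3 Adding a Sink

**Lemma A.2.** *Let $G$ be obtained from $H$ by adding a node $c$ and an edge $j\to c$. Suppose that $c$ is a target, or that in $H$ the node $j$ descends from a target with a parent. Then each of the generic properties $\dim\mathcal C=1$ and $\mathcal N=0$ passes from $H$ to $G$.*

*Proof.* Let $i=c$ if $c$ is a target, and otherwise let $i$ be the target in the hypothesis. Fix a generic positive parameter on $H$. Give $c$ rate $\varepsilon^2$ and noise $d_c=2\varepsilon^2$, and give the new edge weight $\varepsilon a$ with $a>0$. Put $a_\nu=0$ if $\nu=c$ and $a_\nu=a$ otherwise.

By (1), the covariance $t_\nu$ of $H$ with $c$ is $\varepsilon a_\nu(\Lambda^{(\nu)}+\varepsilon^2)^{-1}\Sigma^{(\nu)}e_j$, where the matrices are those of $H$. The variance of $c$ is $1+a_\nu(t_\nu)_j/\varepsilon$. As $\varepsilon\to0$, the covariance matrices therefore tend to
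$$\Sigma^{(\nu)}\oplus s_\nu,\qquad s_\nu=1+\tfrac12a_\nu^2\Phi^{(\nu)}_{jj}. \tag{3}$$
If $i\ne c$, the walk expansion gives $\Phi^{(i)}_{jj}<\Phi_{jj}$. So in both cases $s_0/s_i$ exceeds $1$ and is nonconstant in $a$.

Let $X=\begin{pmatrix}X_0&q\\y^\top&x\end{pmatrix}$ lie in $\mathcal C$ for the limit (3). Then $X_0$ lies in $\mathcal C$ for $H$. The $(c,c)$ entries give $xs_0=xs_i$, so $x=0$. Also $s_0q+\Sigma y=0$.

If $i=c$, that intervention gives $s_cq=0$, so $q=y=0$. Otherwise it gives $s_iJ_iq+\Sigma^{(i)}y=0$, whence
$$(\Sigma^{(i)})^{-1}J_i\Sigma\,y=(s_0/s_i)\,y.$$
Choose $a$ so that $s_0/s_i$ is not an eigenvalue. Again $q=y=0$, so $X$ is determined by $X_0$.

If $(y,y_c)\in\mathcal N$ in the limit, then $y$ lies in $\mathcal N$ for $H$. Moreover, $s_iy_c$ equals $0$ or $s_0y_c$, so $y_c=0$. Lemma A.1 finishes the proof. ∎

**Lemma A.3.** *If a target $i$ has a parent and reaches every node, then generically $\dim\mathcal C=1$ and $\mathcal N=0$.*

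*Proof.* We may take $\mathcal I=\{i\}$. Choose a cycle $v_1\to v_2\to\dots\to v_\ell\to v_1$ with $v_2=i$. List the remaining nodes so that each has an earlier parent. Let $H_m$ be the subgraph induced by $v_1,\dots,v_m$.

For $m\ge3$, the node $v_m$ has a parent that descends from $i$ in $H_{m-1}$. Starting from the one-node graph $H_1$, Lemma A.2 gives $\dim\mathcal C=1$ on every $H_m$.

For $\mathcal N$, it suffices to check the two-cycle when $\ell=2$, and the path $v_1\to i\to v_3$ when $\ell\ge3$. Take unit weights. For the two-cycle, with rates $2$, $D=6I$ and $i$ listed first,
$$\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Gamma=\frac1{16}\begin{pmatrix}8&10\\10&5\end{pmatrix},\qquad\Xi=\frac5{32}. \tag{4}$$
For the path, with rates $(2,1,1)$ and $D=\operatorname{diag}(36,4,2)$,
$$\Sigma'=\begin{pmatrix}9&0&0\\0&2&1\\0&1&2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&3&1\\3&3&2\\1&2&2\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&1\\-\frac12&1\end{pmatrix}. \tag{5}$$
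In both cases $\Xi$ is invertible. ∎

### A.4 Proof of Theorem 3.3

Consider the vectors $y$ supported on $U$ that satisfy $y^\top\mu=0$ and
$$\big((\Sigma-\Sigma^{(i)})y\big)_k=0\qquad\text{for }i\in\mathcal I_U,\ k\in\operatorname{Desc}(i)\setminus\{i\}.$$
They form a space of dimension at least two. We claim that it lies in $\mathcal N$.

Let $i\in\mathcal I_U$. The intervention preserves the joint law of the non-descendants of $i$, which include $U$. It also makes $x_i$ independent of $x_U$. Together with the displayed equations, this gives $\Sigma^{(i)}y=J_i\Sigma y$.

Now let $i\in\mathcal I\setminus\mathcal I_U$. The block $\Sigma_{\cdot U}$ is the unique solution $T$ of $\Lambda T+T\Lambda_{UU}^\top=D_{\cdot U}$. Its rows vanish at all nodes with no ancestor in $U$, including $i$ and its parents. So it also solves the equation with $\Lambda^{(i)}$ in place of $\Lambda$. Thus $\Sigma^{(i)}_{\cdot U}=\Sigma_{\cdot U}=J_i\Sigma_{\cdot U}$, proving the claim.

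Take independent $y,y'$ in this space, and put $S=yy'^\top-y'y^\top$ and $X=\Sigma S\ne0$. Since $Se_i=0$ for every target, $X^{(\nu)}=\Sigma^{(\nu)}S$. Hence $X^{(\nu)}\Sigma^{(\nu)}$ is skew-symmetric. Also $X^{(\nu)}\mu^{(\nu)}=0$, because $\mu_U^{(\nu)}=\mu_U$. So $X\in\mathcal K$ with $\Delta=0$, and $X$ is not a multiple of $\Lambda$. ∎

*The exceptions in Remark 3.2.* On a path, put $R=\operatorname{Desc}(i)$, let $U$ be its complement, and put $u=|U|$. Then $\Sigma'_{RU}=0$. Let $X$ vanish outside $X_{UU}$ and the off-diagonal part of row $i$. This leaves $u^2+n-1$ unknowns.

Membership in $\mathcal K$ imposes $\binom u2$, $ru$ and $r$ equations from the $UU$, $RU$ and $RR$ blocks, and one mean equation. For $(r,u)=(1,2)$ and $(2,3)$, there is one more unknown than there are equations. A nonzero solution has $X_{ii}=0$, so it is not a multiple of $\Lambda$.

### A.5 Proof of Theorem 3.1

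Put $R=\operatorname{Desc}(i)$, let $U$ be its complement, and put $u=n-r$. Part 1 is Theorem 3.3 for this $U$, and part 3 follows from Lemma A.3. It remains to treat $1\le u\le r$, and $u=r+1$ with $r\ge3$.

#### Rigid tuples

Write $\Lambda=\Lambda'+e_iw^\top$ and $g=\Lambda'^{-1}e_i$. Then $\mu^{(i)}=\mu+(w^\top\mu)g$. We treat $\mu$ as a free parameter by setting $b=\Lambda\mu$.

For a tuple $M=(\Sigma,\Sigma',\mu,g)$, consider the system
$$\begin{gathered}
X\Sigma+\Sigma X^\top=JX\Sigma'+\Sigma'X^\top J=\Delta\quad\text{with $\Delta$ diagonal},\\
X_{ii}=0,\qquad e_i^\top X\mu=0,\qquad JXg=0.
\end{gathered} \tag{6}$$
Call $M$ *rigid* if $\Sigma'$ is invertible and (6) forces $X=0$. This is an open condition.

Generically $w^\top\mu\ne0$, and then (6) describes $\mathcal K\cap\{X_{ii}=0\}$. By Lemma A.1, it suffices to find a rigid limit of tuples of regular parameters on $G$. We then call $G$ *rigid*. Note that (6) implies
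$$\Delta_{ii}=0,\qquad JX\Sigma'e_i=0,\qquad J(X\Gamma+\Gamma X^\top)J=0. \tag{7}$$

**Lemma A.4.** *Let $M$ be rigid, $\kappa\ne\kappa'$, $\gamma\ne0$ and $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For small $\beta\ne0$, the direct sum of $M$ and*
$$\big(I+\beta\kappa F,\ I+\beta\kappa'F,\ 0,\ (\gamma,0)^\top\big) \tag{8}$$
*is rigid.*

*Proof.* Let $X=\begin{pmatrix}X_0&Q\\Y^\top&W\end{pmatrix}$ solve (6). The off-diagonal blocks give $Q(I+\beta\kappa F)+\Sigma Y=0$ and $JQ(I+\beta\kappa'F)+\Sigma'Y=0$. For $f=(1,\pm1)^\top$, it follows that
$$\Sigma'^{-1}J\Sigma\,Yf=\frac{1\pm\beta\kappa}{1\pm\beta\kappa'}\,Yf.$$
For small $\beta\ne0$, neither ratio is an eigenvalue. So $Y=Q=0$, and then $X_0=0$ by rigidity. Finally, $WF+FW^\top=0$ gives $W=\operatorname{diag}(x,-x)$, and $JXg=0$ gives $x\gamma=0$. ∎

#### Two limits

*Slow sinks.* Attach a sink $c$ to a node $j$ of an admissible model, with weight $\varepsilon$, rate $2\varepsilon$ and $d_c=4\varepsilon$. Its covariance with the old nodes is
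$$t=\varepsilon(\Lambda+2\varepsilon)^{-1}\Sigma e_j, \tag{9}$$
and its variance is $1+t_j/2$. The same holds with primes, and $g_c=g_j/2$. So the covariances tend to $\Sigma\oplus1$ and $\Sigma'\oplus1$. The new drift has the eigenvector $e_c$, and each old eigenvector $\rho$ extends to an eigenvector tending to $(\rho,0)$.

*Probes.* Let $t,t'$ be vectors supported on $R$. To *append the probe* $(t,t')$ is to replace $\Sigma,\Sigma'$ by
$$\begin{pmatrix}\Sigma&t\\t^\top&1\end{pmatrix},\qquad\begin{pmatrix}\Sigma'&t'\\t'^\top&1\end{pmatrix},$$
to extend $g$ by zero, and to extend $\mu$ arbitrarily.

**Lemma A.5.** *Add a node $z$ to an admissible model, by an edge $z\to k$ or by an edge $k\to z$ with $k\notin R$. Put $(h,h')=(e_k,Je_k)$ in the first case and $(h,h')=(\Sigma e_k,\Sigma'e_k)$ in the second. Let $\lambda>0$ lie outside the spectrum of $\Lambda_{UU}$ and have algebraic multiplicity at most one for each of $\Lambda,\Lambda'$. Let $\Pi,\Pi'$ be the spectral projections at $\lambda$, taken to be zero when $\lambda$ is not an eigenvalue.*

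*For every $\beta$, appending the probe $\beta(\Pi h,\Pi'h')$ gives a limit of tuples of regular parameters on the enlarged graph. These parameters keep the old drift entries.*

*Proof.* Give $z$ rate $x=-\lambda+\varepsilon$ and noise $d_z=2x$, and give the edge weight $\beta\varepsilon$. This parameter is regular for small $\varepsilon\ne0$. The new covariance column is $t=\beta\varepsilon(\Lambda+x)^{-1}h$, which tends to $\beta\Pi h$.

For $z\to k$, the new variance is $1$. The right side of the Lyapunov equation for the old block changes by $\beta\varepsilon(e_kt^\top+te_k^\top)\to0$. For $k\to z$, the old block is unchanged and the new variance is $1+\beta\varepsilon t_k/x\to1$.

The interventional computation is the same, with the edge absent if it enters $i$. Since $z\notin R$, the vector $g$ is extended by zero. ∎

#### Reducing the graph

Let $C$ be the SCC of $i$. Every node of $U$ descends, within $U$, from an ancestor of $i$. Every path from $U$ to $i$ enters $R$ in $C$. There are two cases.

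- **Direct entry.** Every edge from $U$ to $C$ ends at $i$. Choose such an edge $z_1\to i$ and redefine $C=\{i\}$.
- **Indirect entry.** There is an edge $z_1\to k_1$ with $z_1\in U$ and $k_1\in C\setminus\{i\}$.

Keep the chosen edge and all edges inside $C$. Keep one incoming edge for each node of $R\setminus C$, so that these nodes form a forest directed away from $C$.

List $U$ as $z_1,\dots,z_u$, as follows. First list the ancestors of $i$ by distance to $C$, keeping for each exactly one edge to $C$ or to an earlier node. Then list the other nodes, keeping for each one edge from an earlier node of $U$. Delete all remaining edges.

It suffices to show that this *reduced* graph, again called $G$, is rigid. Let $G_m$ be its restriction to $R\cup\{z_1,\dots,z_m\}$. Each $G_{m+1}$ arises from $G_m$ as in Lemma A.5.

**Lemma A.6.** *Let $c\in R\setminus C$ be a sink. If $H=G-\{c,z_u\}$ is rigid, so is $G$.*

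*Proof.* Let $j$ be the parent of $c$ and $k$ the neighbour of $z_u$. Fix a positive parameter on $H$ with a rigid tuple. The matrices below are those of $H$. Attach $c$ as a slow sink. For small $\varepsilon$, the eigenvalue $2\varepsilon$ is simple, with projection $e_c\ell^\top$, where
$$\ell^\top=\big(\varepsilon e_j^\top(\Lambda-2\varepsilon)^{-1},\,1\big).$$
The same holds with primes.

Apply Lemma A.5 to $z_u$ with $\lambda=2\varepsilon$ and with $\beta/\varepsilon$ in place of $\beta$. Then let $\varepsilon\to0$. By (2) and (9), the limit is the direct sum of the tuple of $H$ and (8), with $\gamma=g_j/2>0$ and
$$(\kappa,\kappa')=\begin{cases}\big((\Lambda^{-1})_{jk},\,(\Lambda'^{-1}J)_{jk}\big)&\text{if }z_u\to k,\\ \big(\Phi_{jk},\,\Phi^{(i)}_{jk}\big)&\text{if }k\to z_u.\end{cases}$$
In the first case, there is a walk from $k$ through $i$ to $j$. In the second, there is such a walk from an ancestor of $k$ in $U$. The walk expansion gives $\kappa>\kappa'$ in both cases, so Lemma A.4 applies. ∎

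The next lemma realizes probes by nodes of $U$, whatever the shape of the reduced graph on $U$. Write $\Lambda_R=\Lambda_{RR}$. An *eigenprobe* is a probe $(\rho,0)$ where $\rho$ is a real eigenvector of $\Lambda_R$.

**Lemma A.7.** *Let $\Lambda_R$ be the drift of a positive parameter on $G_0$. Suppose its spectrum is real and simple, and its left eigenvectors have no zero entry on $C$. For indirect entry, suppose also that $\Lambda_R$ and $\Lambda'_R$ have no common eigenvalue.*

*If the tuple of a regular parameter on $G_m$ with block $\Lambda_R$ becomes rigid after appending $u-m$ eigenprobes, then $G$ is rigid.*

*Proof.* For $m=u$ there is nothing to prove. We pass from $m$ to $m+1$. Hold $\Lambda_R$ and the probes fixed. By Lemma A.1, we may take the rest of the parameter on $G_m$ to be generic and positive.

Let $(\rho,0)$ be one of the probes, with eigenvalue $\lambda>0$. This eigenvalue is simple for $\Lambda$, and $\Pi=\rho\ell^\top$ for a left eigenvector $\ell$.

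We have $\Pi'h'=0$. For indirect entry, this holds because $\Pi'=0$. For direct entry, $\Lambda'$ is block diagonal with respect to $R$ and $U$, and $h'$ vanishes on $R$.

Next we show that $\ell^\top h\ne0$. The restriction $\ell_R$ is a left eigenvector of $\Lambda_R$. For a node $z\in U$ of $G_m$,
$$(\Lambda_{zz}-\lambda)\ell_z=-\sum_{z\to v}\Lambda_{vz}\ell_v.$$
So $\ell$ vanishes at the nodes of $U$ that are not ancestors of $i$. Each ancestor in $U$ has exactly one child that is an ancestor of $i$. By induction, $\ell$ is nonzero at every ancestor of $i$. This settles the case $h=e_k$.

If $h=\Sigma e_k$, multiplying (1) by $\ell^\top$ gives
$$\ell^\top\Sigma e_k=\sum_v d_v\,\ell_v\,[(\Lambda+\lambda)^{-1}]_{kv}.$$
A common ancestor $v$ of $k$ and $i$ gives a nonzero coefficient of $d_v$. So the sum is nonzero for generic $D$.

By Lemma A.5, the tuple with $(\rho,0)$ appended is a limit of tuples on $G_{m+1}$ with block $\Lambda_R$. By openness, one of these is rigid once the remaining probes are appended. ∎

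#### Direct entry

If $u\le r$, apply Lemma A.6 $u-1$ times. What remains is the edge $z_1\to i$ followed by a tree directed away from $i$. It is rigid by repeated use of Lemma A.2.

If $u=r+1$ and $r\ge3$, apply Lemma A.6 until $r=3$ and $u=4$. Then $R=\{i,c_1,c_2\}$, where $i\to c_1$ and the parent of $c_2$ is $i$ or $c_1$. On $G_1$, take unit weights, rates $2,3,4,5$ at $i,c_1,c_2,z_1$, and unit variance at $z_1$. Put $f(x)=\operatorname{adj}(\Lambda_R+x)e_i$. Explicitly,
$$f_i=(x+3)(x+4),\qquad f_{c_1}=x+4,\qquad f_{c_2}=x+3\ \text{ or }\ 1.$$
These polynomials span those of degree at most two, so the values of $f$ at any three distinct points are independent. The last two span the polynomials of degree at most one. In particular, no nonzero vector annihilates every $f(x)$, so no left eigenvector of $\Lambda_R$ vanishes at $i$.

Append the eigenprobes with vectors $f(-2),f(-3),f(-4)$. By Lemma A.7, it suffices to make this tuple rigid. Let $U$ index $z_1$ and the three probes. Then $\Sigma_{UU}=\Sigma'_{UU}=I$ and $\Sigma'_{RU}=0$. The columns of $T=\Sigma_{RU}$ are nonzero multiples of $f(x)$ for $x\in E=\{5,-2,-3,-4\}$, so $T$ has rank three. Put $P=\{c_1,c_2\}$, and let $X$ solve (6).

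*Step 1: $X_{UR}=0$ and the rows of $X$ in $P$ vanish.* The vectors $\Sigma'e_i$ and $g$ are supported on $R$ and proportional to $f(2)$ and $f(0)$. Let $\omega\in\mathbb R^R$ span their orthogonal complement. By (6) and (7), $X_{vR}=q_v\omega^\top$ for each $v\ne i$.

The $UU$ block of (7) reads $q_U\omega^\top T+T^\top\omega q_U^\top=0$, so $q_U=0$. The interventional $PU$ block then gives $X_{PU}=0$. The $PP$ block of (7) now gives $q_P=0$, provided $(\Gamma_{RR}\omega)_P\ne0$.

To check this, note that $\Gamma_{RR}$ is the covariance of the response of $x_R$ to $x_{z_1}$. It is positive definite, because the entries of $f$ are independent and $x_{z_1}$ has positive spectral density. It also satisfies
$$\Lambda_R\Gamma_{RR}+\Gamma_{RR}\Lambda_R^\top=e_it^\top+te_i^\top,\qquad t=\Sigma_{Rz_1}.$$
Put $y=(\Lambda_R^\top+2)^{-1}\omega$. Since $\omega\perp f(2)$, we have $y_i=0$. Hence $y^\top\Gamma_{RR}\omega=2y^\top\Gamma_{RR}y>0$, as required.

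*Step 2: $X_{iR}=0$ and $X_{UU}$ is skew-symmetric.* Write $Y=X_{UU}$, $\xi^\top=X_{iR}$ and $\eta^\top=X_{iU}$. Step 1 and the interventional equation give $\Delta_{RR}=0$. The observational $UU$ and $RU$ blocks are
$$Y+Y^\top=\Delta_{UU},\qquad e_i(\xi^\top T+\eta^\top)+TY^\top=0. \tag{10}$$
Substituting them into the $RR$ block gives
$$e_i\xi^\top B+B\xi e_i^\top=T\Delta_{UU}T^\top,\qquad B=\Sigma_{RR}-TT^\top.$$
Write the right side as $\sum_{x\in E}\delta_xf(x)f(x)^\top$. Its $PP$ block vanishes, so $p\mapsto\sum_x\delta_xp(x)$ annihilates all polynomials of degree at most two. This functional is therefore a multiple $\delta$ of the third divided difference on $E$.

The right side thus equals $\delta(e_i\zeta^\top+\zeta e_i^\top)$, where $\zeta$ does not depend on $D_{RR}$. Here $2\zeta_i$ is the divided difference of $f_i^2=x^4+14x^3+\cdots$, namely $\sum_{x\in E}x+14=10$. We obtain $B\xi=\delta\zeta$ with $\zeta_i\ne0$.

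Fix $d_i$ large enough that $B_{ii}>0$, and let $d_{c_1}=d_{c_2}=d\to\infty$. This adds $d$ times a positive definite matrix to $B_{PP}$ and changes no other entry. Hence $B^{-1}\to e_ie_i^\top/B_{ii}$, and $(B^{-1}\zeta)_i\ne0$ for large $d$. Fix such a $d$. Since $\xi_i=0$, we get $\delta=0$, $\xi=0$ and $\Delta_{UU}=0$.

*Step 3: $X=0$.* By (10), the skew-symmetric $4\times4$ matrix $Y$ annihilates $T^\top e_{c_1}$ and $T^\top e_{c_2}$. So it is a multiple of a fixed skew-symmetric matrix $Y_0$ whose kernel is the span of these two vectors. Also $\eta=-YT^\top e_i$, and $Y_0T^\top e_i\ne0$ because $T$ has rank three. Choose $\mu_U=Y_0T^\top e_i$. Then $e_i^\top X\mu=0$ forces $Y=0$ and $\eta=0$.

#### Indirect entry

Apply Lemma A.6 until $U=\emptyset$ or $R=C$. In the first case, Lemma A.3 finishes the proof. So assume that $G_0$ is strongly connected, $r\ge2$ and $1\le u\le r+1$.

The conditions of Lemma A.7 on eigenvector entries and common eigenvalues are generic on $G_0$. Indeed, for a strongly connected pattern with free diagonal, each pair $(\Lambda_R,e_v)$ and $(\Lambda_R^\top,e_v)$ is generically controllable (Lin, 1974). Equivalently, no left or right eigenvector has a zero entry.

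Suppose now that $\ell^\top\Lambda_R=\lambda\ell^\top$ and $\Lambda'_R\rho=\lambda\rho$, with $\ell,\rho\ne0$. Then $\ell_iw^\top\rho=0$, so $\rho$ is also an eigenvector of $\Lambda_R$. Thus $\rho_i\ne0$, which forces $\lambda=\Lambda_{ii}$. But $\det(\Lambda_R-\Lambda_{ii}I)$ is generically nonzero, as one sees by keeping only a cycle through $i$ and taking distinct rates.

Simple real eigenvalues and their eigenvectors vary continuously. We may therefore impose these generic conditions by a small perturbation, without losing rigidity.

*The case $u\le r-2$.* Use the subgraphs $H_m$ of $G_0$ from the proof of Lemma A.3. A generic positive parameter on $H_{r-u}$ has a rigid tuple. With distinct rates and small weights, its spectrum is real and simple.

Add the next node $c$ as a slow sink below a descendant of $i$, and append the eigenprobe $(\beta e_c,0)$. Extend the earlier eigenprobes to eigenvectors of the new drift. The limit is rigid by Lemma A.4, so the tuple is rigid for small $\varepsilon$. Perturb to a positive parameter on the next subgraph $H_m$, and repeat. After $u$ steps, Lemma A.7 applies with $m=0$.

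*The case $u=r-2+q$ with $q\in\{1,2,3\}$.* Put $k=k_1$. On the two nodes $i,k$, take $\Sigma=\Sigma'=I$ and any $g$ with $g_k\ne0$. Append the first $q$ of the probes
$$(\tfrac12e_k,0),\qquad(\tfrac12e_i,0),\qquad(0,\tfrac12e_k).$$
Let $\mu$ be $1$ at the first probe and $0$ elsewhere. We show that this tuple is rigid.

Index the probes by $U=\{1,\dots,q\}$. Put $t=\Sigma_{Uk}=e_1/2$, $a=\Sigma_{Ui}=e_2/2$ and $t'=\Sigma'_{Uk}=e_3/2$, where $e_j=0$ for $j>q$. Let $X$ solve (6). By (6) and (7), column $i$ of $X$ vanishes, and column $k$ vanishes except for $\xi=X_{ik}$.

With $Y=X_{UU}$, the matrix $Y+Y^\top$ is diagonal. The $Uk$ and $Ui$ blocks give
$$-X_{kU}^\top=Yt=Yt',\qquad -X_{iU}^\top=Ya+\xi t.$$
The observational $(i,k)$ entry becomes $\tfrac34\xi-t^\top(Y+Y^\top)a=0$, so $\xi=0$. The $(i,i)$ entry gives $a^\top Ya=0$. If $q\le2$, then also $Ye_1=0$, so $Y=0$ and $X=0$.

If $q=3$, then $Ye_1=Ye_3$, and the $(k,k)$ entries give $Y_{11}=Y_{33}$. Hence $Y_{11}=Y_{13}=Y_{31}=Y_{33}$. All four vanish, because $Y_{13}+Y_{31}=0$. So $Y$ is skew-symmetric and determined by $Y_{21}=Y_{23}$. The equation $e_i^\top X\mu=0$ gives $Y_{12}=0$, and again $X=0$.

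Now build a spanning tree of $G_0$ directed away from $i$, by starting with unit variance at $i$ and attaching slow sinks. In the iterated limit, $\Sigma=\Sigma'=I$, the vector $g$ is positive, and the eigenvectors are the coordinate vectors. To this limit, append the $q$ probes above and a probe $(\beta_ce_c,0)$ for each $c\in R\setminus\{i,k\}$. By Lemma A.4, the result is rigid for suitable $\beta_c\ne0$.

By openness, some tree parameter with distinct rates remains rigid when the coordinate vectors in the probes are replaced by the corresponding eigenvectors. Perturb it to a generic positive parameter on $G_0$. For the third probe, follow the eigenvector of $\Lambda'_R$. For all the others, follow the eigenvectors of $\Lambda_R$.

If $q\le2$, Lemma A.7 applies with $m=0$. If $q=3$, first apply Lemma A.5 to the edge $z_1\to k$, with $\lambda$ the eigenvalue of $\Lambda'_R$ near the rate of $k$. Here $\Pi=0$. Also $\Pi'e_k\ne0$, because $\Pi'_{kk}=1$ on the tree. So $z_1$ realizes the third probe in the limit. By openness, Lemma A.7 applies with $m=1$. This completes the proof of Theorem 3.1. ∎

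### A.6 Proof of Theorem 3.4

Call a graph *good* if generically $\dim\mathcal K=1$ and $\mathcal N=0$.

**Lemma A.8.** *Join two disjoint good graphs $H_1,H_2$ by an edge $j\to k$ from $H_1$ to $H_2$. The result is good in each of the following cases.*

- (a) *In $H_1$, the node $j$ descends from a target $i$ that has a parent.*
- (b) *The node $j$ is a source and a target, and in $H_2$ the node $k$ is an ancestor of a target $i$ that has a child.*

*Proof.* Fix generic positive parameters on $H_1$ and $H_2$. For the covariances of their disjoint union, $\mathcal N=\mathcal N_1\oplus\mathcal N_2=0$. Moreover, if $X\in\mathcal C$ and $i'$ is a target in $H_1$, then
$$X_{12}\Sigma_2+\Sigma_1X_{21}^\top=0,\qquad J_{i'}X_{12}\Sigma_2+\Sigma_1^{(i')}X_{21}^\top=0.$$
So the columns of $X_{21}^\top$ lie in $\mathcal N_1=0$, and $X$ is block diagonal. It remains to eliminate one of the two scales.

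(a) Give the new edge weight $a\ne0$. Multiply the rows of $\Lambda$, $b$ and $D$ indexed by $H_2$ by $\varepsilon$. This does not change the means. By (1), the cross-covariances are $O(\varepsilon)$, and the covariances tend to those of the disjoint union.

In the limit, each $X\in\mathcal K$ is block diagonal with $X_{11}\in\mathbb R\Lambda_1$. Furthermore,
$$\mu_2^{(i)}-\mu_2=a\big(\mu_j^{(i)}-\mu_j\big)\Lambda_2^{-1}e_k.$$
In the notation of Appendix A.5, $\mu_j^{(i)}-\mu_j=(w^\top\mu)g_j\ne0$. Hence $X_{22}\Lambda_2^{-1}e_k=0$.

The block $X_{22}$ also solves the equations defining $\mathcal K$ for $H_2$, with means perturbed by $O(a)$. Without this perturbation, these equations and $X_{22}\Lambda_2^{-1}e_k=0$ force $X_{22}=0$. They therefore do so for small $a$.

(b) Give the new edge weight $\varepsilon$, and suppose that $\dim\mathcal K\ge2$ for all small $\varepsilon>0$. Choose $X_\varepsilon\in\mathcal K$ of norm one with $(X_\varepsilon)_{jj}=0$. Along a subsequence, $X_\varepsilon\to0\oplus c\Lambda_2$ with $c\ne0$.

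Let $y^\top$ be row $j$ of $X_\varepsilon$. Since $\Sigma^{(j)}=\Sigma$, the intervention on $j$ gives $e_jy^\top\Sigma+\Sigma ye_j^\top=0$. Thus $y=0$. Column $j$ of the covariance equations now yields
$$J_iX_\varepsilon(\Sigma-\Sigma^{(i)})e_j=0.$$

For $\nu\in\{0,i\}$, the $H_2$-part $t_\nu$ of $\Sigma^{(\nu)}e_j$ solves $(\Lambda_2^{(\nu)}+\Lambda_{jj})t_\nu=\varepsilon\Sigma_{jj}J_\nu e_k$. Hence $(\Sigma-\Sigma^{(i)})e_j=\varepsilon(0,v)$ for a fixed $v$ with $J_i(\Lambda_2+\Lambda_{jj})v=0$. Also $v_i>0$, because $k$ reaches $i$.

Dividing by $\varepsilon$ and passing to the limit gives $J_i\Lambda_2v=0$. Therefore $J_iv=0$, and then $J_i\Lambda_2e_i=0$. This is impossible, since $i$ has a child. ∎

We now partition $G$ into good pieces. Let $G^-$ be $G$ without its sources. By hypothesis 2, every root SCC of $G^-$ contains a target.

Start one piece at each source. It is good by hypothesis 1. In each root SCC of $G^-$ with at least two nodes, start a piece at a cycle through a target, using Lemma A.3. Attach each singleton root SCC of $G^-$ to the piece of one of its parents, which are sources. Then attach the remaining nodes one at a time, each to an already placed parent in $G^-$.

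Lemma A.2 applies at every attachment, so the pieces, with their induced edges, are good. Within its piece, every node of $G^-$ descends from a target with a parent.

While an edge of $G^-$ joins two pieces, merge them by Lemma A.8(a). Afterwards, each weak component of $G^-$ lies inside one piece.

Any remaining edge between pieces has the form $s\to k$ with $s$ a source. If $s$ were the only parent of $k$, they would already share a piece. So, by hypothesis 3, $k$ is an ancestor of a target with a child. The path to that target and the child both lie in the piece of $k$, and Lemma A.8(b) merges the two pieces.

Since $G$ is weakly connected, this process ends with one good piece. Adding edges preserves the conclusion by Lemma A.1, and adding targets only adds equations. ∎

## B The Spectral and Rank Assumptions

Put $Z=\Sigma'_{-i,-i}-\Sigma'_{-i,i}\Sigma'_{i,-i}/\Sigma'_{ii}$. By the identities in the proof of Lemma A.3 of Salehkaleybar (2026), the two nondegeneracy assumptions of that paper together amount to the following.

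- (S1) The drift $\Lambda$ has simple spectrum, and $\Gamma$ and $\Xi$ are invertible.
- (S2) With $A=\Xi^{-1}Z$, the only skew-symmetric $S$ for which $SA-A^\top S$ is diagonal is $S=0$.

**Proposition B.1.** *On every strongly connected graph with $n\ge2$, and for every target, (S1) and (S2) hold generically.*

*Proof.* Simple spectrum is generic, as a diagonal drift with distinct rates shows. For the other conditions, follow the induction in our Lemma A.3.

In (4) and (5), both $\Gamma$ and $\Xi$ are invertible. Condition (S2) is vacuous in (4). In (5) it requires $A_{11}\ne A_{22}$, and these entries are $18$ and $0$.

In the limit (3), the matrices $\Gamma,\Xi,A$ become
$$\Gamma\oplus(s_0-s_i),\qquad\Xi\oplus(s_0-s_i),\qquad A\oplus\alpha,\qquad\text{where }\alpha=\frac{s_i}{s_0-s_i}.$$
Invertibility is preserved. Let $S=\begin{pmatrix}S_0&y\\-y^\top&0\end{pmatrix}$ be skew-symmetric and satisfy the diagonality condition in (S2). Then $S_0=0$ by induction, and $A^\top y=\alpha y$. Since $\alpha$ is nonconstant in $a$, we can choose it outside the spectrum of $A$, so $y=0$. Lemma A.1 completes the induction. ∎
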